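# Consistent estimation of the architecture of multilayer perceptrons from their outputs alone

Claude

*Autonomous unpublished manuscript*

*Estimation consistante de l'architecture des perceptrons multicouches à partir de leurs seules sorties*

**Abstract.** We study regression by a multilayer perceptron (MLP) with tanh units, Gaussian inputs and Gaussian noise. Information criteria select the number of hidden units from input–output pairs, and the sample they need grows with the input dimension. We prove that the inputs can be discarded: the law of the scalar output determines the network up to an orthogonal transformation of the input. This holds for all MLPs with one hidden layer and, at any depth, within an explicit open set of parameters of full measure. The depth and the widths can therefore be estimated consistently, with no prior bound, from a number of outputs that does not depend on the input dimension.

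**Résumé.** Pour des entrées gaussiennes, la loi de la sortie scalaire d'un perceptron à unités tanh détermine celui-ci, à une transformation orthogonale de l'entrée près. Ceci vaut pour tous les perceptrons à une couche cachée et, en toute profondeur, dans un ouvert explicite de mesure pleine. On en déduit un estimateur consistant de l'architecture qui n'utilise pas les entrées et dont la probabilité d'erreur ne dépend pas de leur dimension.

## 1. Introduction

We ask what must be observed in order to find the architecture of the MLP that generated a sample. Rynkiewicz [14] treats one hidden layer by penalized likelihood, with bounded parameters, a known bound on the number of units and a fixed input dimension $d$. Without a bound on the parameters, the likelihood ratio diverges (Fukumizu [6]). Such criteria pay for every weight. When the noise variance is known, the BIC charges $\frac12(d+2)\log n$ for a unit that can gain at most $O_P(n)$, so it asymptotically returns the smallest model if $d\ge n$.

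This approach rests on the identifiability of a network from its input–output map. That was proved by Sussmann [16] for one hidden layer, by Fefferman [5] for generic deep networks, and by Vlačić and Bölcskei [19] for all irreducible tanh networks; see also [7]. We show that the map can be replaced by a single probability law on the real line, the law of the output.

The closest earlier work concerns polynomials. Grünbaum [8] asked whether a polynomial in Gaussian variables is determined by its law up to an orthogonal transformation, and found counterexamples among cubics in two variables. Chen, Li, Li and Zhang [3] recover randomly perturbed polynomial networks that have many more outputs than inputs. The linear problem with non-Gaussian inputs is studied in [2]. We know of no earlier theorem of this kind for sigmoidal networks with one output.

The model is as follows. An MLP of architecture $A=(k_1,\dots,k_m)$ has $m\ge1$ hidden layers of tanh units, of widths $k_1,\dots,k_m$, and an affine output. It computes
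$$F_\theta(x)=G_\theta\big(\tanh(w_1\cdot x+b_1),\dots,\tanh(w_{k_1}\cdot x+b_{k_1})\big),\qquad x\in\mathbb R^d,$$
where $G_\theta$ is the analytic map computed by the later layers. We observe only
$$Y_i=F_{\theta^0}(X_i)+\varepsilon_i,\qquad 1\le i\le n,$$
where the $X_i\sim N(0,I_d)$ and $\varepsilon_i\sim N(0,\sigma^2)$ are independent and $\sigma>0$ is unknown. An unknown mean and an unknown invertible covariance of the inputs can be absorbed in the first layer without changing $A$.

If $Q$ is orthogonal, then $F_\theta$ and $F_\theta\circ Q$ produce the same observations in law. Section 2 shows that this is the only ambiguity. Section 3 deduces an estimator of the architecture.

## 2. Identification of the MLP from the law of its output

We consider functions of the form
$$F(x)=G\big(\psi_1(w_1\cdot x),\dots,\psi_k(w_k\cdot x)\big).\tag{1}$$
Here $G$ is real analytic on $\mathbb R^k$, the $w_j$ are nonzero, and each $\psi_j$ is a nonconstant finite linear combination of functions $z\mapsto\tanh(\alpha z+\beta)$. Near $\pm\infty$, the function $\psi_j-\psi_j(\pm\infty)$ is a nonzero, absolutely convergent series of decaying exponentials. Let $e^{-\lambda_j^\pm|z|}$ be the leading one, and put $a_j^\pm=\pm\lambda_j^\pm w_j$.

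We call $F$ *regular* if it has a representation (1) satisfying the following hypotheses.

**H-1:** the $2k$ vectors $a_j^\pm$ are distinct.

**H-2:** no first partial derivative of $G$ vanishes at any of the points $(\psi_1(\pm\infty),\dots,\psi_k(\pm\infty))$.

We check at the end of the section that every nonconstant MLP with one hidden layer is regular, as is almost every MLP of any given architecture.

**Theorem 2.1.** *Let $F$ and $\tilde F$ be regular functions on $\mathbb R^d$, and let $X\sim N(0,I_d)$. If $F(X)$ and $\tilde F(X)$ have the same law, then $\tilde F=F\circ Q$ for an orthogonal matrix $Q$.*

**Proof.** Along a half-line $F$ saturates, and the density of $F(X)$ is singular at the limiting value. We continue the density analytically many times around this value, as is classical for critical values of analytic functions [1]. The part that grows fastest comes from finitely many directions, and we isolate it exactly (Lemmas 2.2–2.5). It gives the termwise moments of the expansions of $F$ in these directions (Lemma 2.6). These moments determine the expansions (Lemma 2.7).

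Until the last step, each function is considered on the span of its own $w_j$, which we write $\mathbb R^d$. The standard Gaussian density of any Euclidean space, extended holomorphically, is denoted by $\varphi$. An *exponential polynomial* is a finite real linear combination of functions $e^{\gamma\cdot x}$ with real $\gamma$.

### The extremal directions

A *chamber* is a connected component of the complement of the hyperplanes $w_j\cdot x=0$. In a given chamber, $a_j$ denotes the one of $a_j^\pm$ for which $a_j\cdot x>0$. The *value* of the chamber is the limit of $F(\rho x)$ as $\rho\to+\infty$, for $x$ in it.

Let $Z_j$ be the strip $\{a_j^+\cdot x\le1,\ a_j^-\cdot x\le1\}$, and set
$$D=\{x:\ \text{the } w_j \text{ with } x\in Z_j \text{ span } \mathbb R^d\}.$$
This is a finite union of parallelepipeds. The next lemma is a variant of the extremal argument that produces simplicial cells in hyperplane arrangements [15].

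**Lemma 2.2.** *Let $x^*\in D$ have maximal norm. Then $x^*$ lies in a chamber. After renumbering, $a_1,\dots,a_d$ form a basis in which $x^*$ has positive coordinates, and $a_i\cdot x^*=1$ for $i\le d$. For $j>d$, the coordinates of $a_j$ are nonnegative and $a_j\cdot x^*>1$.*

*Proof.* Suppose that $x^*$ is interior to $Z_j$. Complete $w_j$ to a basis using vectors whose strips contain $x^*$. Then $x^*$ lies in a parallelepiped contained in $D$ and is not one of its vertices, which contradicts maximality. So $x^*$ lies in a chamber and $a_j\cdot x^*\ge1$ for all $j$, with equality on a basis $a_1,\dots,a_d$.

Let $(e_i)$ be the dual basis. Since $x^*-\tau e_i\in D$ for small $\tau>0$, the coordinate $x^*\cdot e_i$ is positive. If $a_j\cdot e_i<0$, the half-line $x^*+\tau e_i$ meets the hyperplane $a_j\cdot x=0$ at a point of $D$ of larger norm. Hence the coordinates of $a_j$ are nonnegative.

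Finally, suppose that $a_j\cdot x^*=1$ with $j>d$. Choose $i$ with $a_j\cdot e_i>0$, and replace $a_i$ by $a_j$ in the basis. By the same argument, $a_i$ has nonnegative coordinates in the new basis. So $a_j$ is proportional to $a_i$, hence equal to it, contrary to H-1. ∎

Define $\tilde D$ from $\tilde F$ in the same way. Exchanging the two functions if necessary, we assume that $R=\max_D|x|\ge\max_{\tilde D}|x|$. Choose a point of $D$ of norm $R$, and subtract the value of its chamber from both functions.

A *corner* of $F$ is a point of $D$ of norm $R$ whose chamber has value $0$. Corners of $\tilde F$ are defined with $\tilde D$ and the same $R$. There are finitely many corners, and $F$ has at least one.

At a corner $x^*$, Lemma 2.2 gives an expansion
$$F(x)=\sum_\gamma g_\gamma e^{-\gamma\cdot x},\tag{2}$$
which converges absolutely when $\operatorname{Re}(a_i\cdot x)$ is large for all $i\le d$. Each $\gamma$ has nonnegative coordinates in the basis $(a_i)$, with sum $\gamma\cdot x^*\ge1$. Only finitely many $\gamma$ have $\gamma\cdot x^*$ below a given bound. The terms with $\gamma\cdot x^*=1$ are those with $\gamma=a_i$, $i\le d$, and their coefficients $g_i$ are nonzero by H-2.

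Put $\epsilon_i=\operatorname{sign}g_i$ and $y_i=|g_i|e^{-a_i\cdot x}$. For a small fixed $\delta>0$, the *box* of the corner is defined by
$$y_i<20d\delta\ \text{ if }\epsilon_i=1,\qquad y_i<\delta\ \text{ if }\epsilon_i=-1 .$$
It is contained in the chamber of $x^*$.

### The density outside the boxes

Call a subset of $\mathbb R^p$ *tame* if its image under $x\mapsto(e^{x_1},\dots,e^{x_p})$ is definable in the o-minimal structure generated by the restricted analytic functions and the real powers. Call a function tame if its graph is tame. Affine functions are tame, and so are linear combinations and compositions of tame functions. If $f$ is tame, then so are $\log|\partial_if|$, where defined, and $\log f$ on $\{0<f<1\}$. For any function of the form (1), $\log|F|$ is tame.

We use the preparation theorem of Lion–Rolin [10] and Miller [12]; see [18, Theorem 3.1]. Applied to the functions $e^{-|f|}$, it gives the following statement.

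> Let finitely many tame functions $f$ be given on a tame subset of $\mathbb R^{p-1}\times\mathbb R$. Up to a null set, this subset is a finite disjoint union of tame cells. On each cell, a tame coordinate $y=\log|e^{x_p}-c_0(x')|$ can replace $x_p$, the cell is $\{x'\in\Omega',\ \alpha_0(x')<y<\alpha_1(x')\}$, and each $f$ has the form
> $$f=f_0(x')+\lambda y+\log U(e^{\chi_1},\dots,e^{\chi_N}),\qquad \chi_l=c_l(x')+\lambda_ly .$$
> The functions $f_0,c_1,\dots,c_N$ are tame, $\alpha_0$ and $\alpha_1$ are tame or infinite, and the $\chi_l$ are bounded above. The function $U$ is analytic and positive near the closure of the range of its argument.

Say that a function of $(\omega,\rho)$, $\rho>L$, is *$\varepsilon$-affine* if it equals $m(\omega)\rho+\beta(\omega)+b(\omega,\rho)$, where $m$ and $\beta$ are real, $m$ is bounded, and $b$ extends holomorphically to $\operatorname{Re}\rho>L$ with $|b|\le\varepsilon$. Such a function satisfies
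$$|\operatorname{Re}f(\rho)-f(\operatorname{Re}\rho)|\le2\varepsilon,\qquad\text{and } m=0 \text{ if } f \text{ is bounded for real } \rho.\tag{3}$$

**Lemma 2.3.** *Let $\rho$ and finitely many other functions be tame on a tame set $\Omega\subset\mathbb R^p$, and let $\varepsilon>0$. For large $L$, the set $\Omega\cap\{\rho>L\}$ is, up to a null set, a finite disjoint union of subsets parametrized by $(\omega,\rho)\in K\times(L,\infty)$, with $K$ a product of intervals. In these parameters the given functions are $\varepsilon$-affine. The Jacobian $J$ is holomorphic for $\operatorname{Re}\rho>L$, and*
$$|J(\omega,\rho)|\le Ce^{C|\rho-\rho_0|}J(\omega,\rho_0)\quad\text{for real }\rho_0>L .$$

*Proof.* Where $\rho$ is locally constant it takes finitely many values, so that part can be discarded. After cutting the rest into cells, we can use $\rho$ in place of one coordinate. The logarithm of the Jacobian of this change is tame, and we add it to the list. We may thus assume that $\rho=x_1$. We argue by induction on $p$.

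Add $x_p$ to the list and apply the preparation theorem. Take $M$ large, and then $\varepsilon'$ small. Cut the cells further so that on each of them:

- every $\chi_l$ is either always below $-M$ or always at least $-M$;
- at least one of $\alpha_0,\alpha_1$ is finite;
- $\alpha_1-\alpha_0$ is either always below $1$ or always at least $1$.

If $p=1$, only the cell reaching $\rho=+\infty$ matters, and $y=\log(e^\rho-c_0)$ is $\varepsilon'$-affine for large $L$.

If $p>1$, parametrize $\Omega'$ by induction, with tolerance $\varepsilon'$, for the functions $f_0$, $c_1,\dots,c_N$ and the finite $\alpha_i$. Include $\log(\alpha_1-\alpha_0)$ when $\alpha_1-\alpha_0<1$. Then append a parameter $\tau$ to $\omega$. On a bounded fibre put $y=(1-\tau)\alpha_0+\tau\alpha_1$. On an unbounded fibre put $y=\alpha_0+\tau$ or $y=\alpha_1-\tau$.

In all cases $y$ and the $\chi_l$ are $O(\varepsilon')$-affine. By (3), each $e^{\chi_l}$ varies by $O(e^{-M}+\varepsilon')$ as $\rho$ ranges over the half-plane. So $\log U(e^{\chi_1},\dots,e^{\chi_N})$ extends holomorphically, with an oscillation of the same order. Every $f$ is therefore $\varepsilon$-affine.

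For $p=1$ the Jacobian is $1$. For $p>1$ it is that of $\Omega'$ multiplied by $e^{y-x_p}$ and, on a bounded fibre, by $\alpha_1-\alpha_0$. Each new factor is either the exponential of an $O(\varepsilon)$-affine function, or an $O(\varepsilon)$-affine function that is at least $1$ for real $\rho$. Both kinds satisfy the required inequality. ∎

Let $p_\pm(\ell)$ be the density of $\log(\pm F(X))$, restricted to the event that $\pm F(X)>0$ and $X$ lies in no box. Define $\tilde p_\pm$ likewise.

**Lemma 2.4.** *These densities exist for very negative $\ell$ and extend holomorphically to a left half-plane. For some $R'<R$, they are $O\big(e^{R'^2(\operatorname{Im}\ell)^2/2}\big)$ on each vertical line of this half-plane.*

*Proof.* The argument is the same for $F$ and $\tilde F$. Fix a chamber and a sign, and put $S=\pm F$ and $u_j=e^{-a_j\cdot x}$.

A *flat* is a subspace spanned by some of the $w_j$. For a flat $V$, let $S_V$ be $S$ with $\psi_j$ replaced by its limit whenever $w_j\notin V$. It depends only on the orthogonal projection $x_V$ of $x$ on $V$, and $S_{\mathbb R^d}=S$. There are constants $M$ and $\Lambda$ such that the $S_V$ are holomorphic, with
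$$|S_V-S_{V'}|\le\Lambda\max\{|u_j|:w_j\in V\setminus V'\}\qquad(V'\subset V),\tag{4}$$
as long as each $a_j\cdot x$ has real part above $M-1$ or is close to $[0,M]$.

*(a) Decomposition.* Take $\eta$ small and put $\eta_V=\eta^{1+\dim V}$. Let $A_V$ be the part of the chamber where $S_V>0$ and $u_j<\eta_VS_V$ for all $w_j\notin V$. By (4), we have $S_V/2\le S\le2S_V$ on $A_V$. Conversely,
$$S>0\ \text{ and }\ u_j<\eta_VS/2\ \text{ for all }w_j\notin V\quad\Longrightarrow\quad x\in A_V.\tag{5}$$

Suppose that $x\in A_V\cap A_{V'}$ and that neither flat contains the other. Then (5) gives $x\in A_{V''}$, where $V''$ is spanned by the $w_j$ that lie in both. So each $x$ with $S(x)>0$ has a smallest flat $V$ with $x\in A_V$. Let $B_V$ be the set of points whose smallest flat is $V$, and put $\rho=-\log S_V$. Only large $\rho$ matters, so we may assume that $V\ne\{0\}$.

On $B_V$, the vectors $w_j\in V$ with $u_j\ge\eta^{d+1}S/2$ span $V$, since otherwise (5) would apply to the smaller flat that they span. Thus
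$$\text{the } w_j\in V \text{ with } 0<a_j\cdot x\le\rho+C \text{ span } V.\tag{6}$$

For $x\in A_V$ and $V'\subsetneq V$, membership in $A_{V'}$ depends only on $x_V$. Indeed, the conditions for $w_j\in V\setminus V'$ give $S_V\le2S_{V'}$, and those for $w_j\notin V$ then follow. When $\rho$ is large, the conditions defining the chamber or a box also hold automatically for $w_j\notin V$. So, for large $\rho$, the part of $B_V$ outside the boxes is described by
$$x_V\in\Omega,\qquad a_j\cdot x>\rho-\log\eta_V\quad(w_j\notin V),\tag{7}$$
where $\Omega\subset V$ is tame.

*(b) Parametrization.* The fibres of (7) over $\Omega$ are polyhedra that contain no line. Cut $\Omega$ into tame pieces on which their combinatorial type is fixed, and discard the pieces with empty fibres. Cut again so that each $a_j\cdot x$ with $w_j\in V$ is always above $M$ or always at most $M$.

Triangulate the fibres without adding vertices. On a simplex of this triangulation, possibly unbounded,
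$$x=\sum_i\tau_iv_i+\sum_ls_le_l,\qquad \tau_i>0,\quad\sum_i\tau_i=1,\quad s_l>0 .$$
The $e_l$ are fixed independent vectors, and the vertices $v_i$ are affine functions of $(x_V,\rho)$. The Jacobian in $(\tau,s)$ is a polynomial in $(x_V,\rho)$.

Apply Lemma 2.3 to the coordinates of $x_V$, with $\varepsilon$ small. By (6), $|x_V|\le C\rho$ for real $\rho$. Hence $v_i=t_i(\omega)\rho+O(1)$ uniformly, and
$$x=t\rho+\sum_ls_le_l+O(1),\qquad t=\sum_i\tau_it_i,\qquad \operatorname{Re}\rho>L.\tag{8}$$

*(c) The slopes.* At the vertex $v_i$, equality holds in (7) for a family of $w_j$ spanning $\mathbb R^d/V$, and $a_j\cdot t_i=1$ for these. Letting $\rho\to\infty$ in (6) gives a family spanning $V$ for which $0\le a_j\cdot t_i\le1$. So $t_i\in D$, and $t$ lies in the convex hull of $D$.

Suppose that $t$ lies in the chamber of a point of $D$ of norm $R$. Since $S\to0$ along the real path (8), this chamber has value $0$, so the point is a corner. The path then enters its box, which is excluded. Removing these open chambers from the convex hull of $D$ leaves a compact set with no point of norm $R$. Therefore $|t|\le R''$ for a constant $R''<R$.

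*(d) Continuation.* By (3), each $a_j\cdot x$ with $w_j\in V$ stays in the domain of (4) when $\operatorname{Re}\rho>L$. The identity $S_V=e^{-\rho}$ persists there. For $w_j\notin V$, (3) and (7) give $|u_j|\le2\eta|e^{-\rho}|$. Hence $|Se^\rho-1|\le1/2$, and $\ell=\log S=-\rho+O(1)$ is holomorphic in $\rho$.

By Cauchy's inequality, the derivative of the $O(1)$ term is small when $\operatorname{Re}\rho$ is large. So there is a holomorphic inverse $\rho(\ell)=-\ell+O(1)$ on a left half-plane independent of the parameters, with $|\rho'|\le2$.

The density is a finite sum of integrals over $(\omega,\tau,s)$ of $-\rho'(\ell)\varphi(x)$ times the Jacobian. By (8) and Lemma 2.3, on a vertical strip the integrand is bounded by
$$C\exp\big(R''^2(\operatorname{Im}\ell)^2/2+C|\operatorname{Im}\ell|-|s|^2/C\big)\,J(\omega,\rho_0).$$
Finally, $\int J(\omega,\rho_0)\,d\omega<\infty$, because $x_V$ is bounded when $\rho$ is. Any $R'\in(R'',R)$ is suitable. ∎

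### The contribution of the corners

At a corner, write $x=-rx^*+x'$ with $x'\perp x^*$. Under the Gaussian law, $x'$ is standard Gaussian and $r$ is independent of it, with density $\varphi_R(r)=R(2\pi)^{-1/2}e^{-R^2r^2/2}$. Expansion (2) becomes
$$F=H(e^r,x'),\qquad H(t,x')=\sum_{m\ge0}t^{1+m}P_m(x'),$$
where $m$ runs over a discrete set of reals and the $P_m$ are exponential polynomials.

Let $T_0(x')=\log\sum_{i\le d}|g_i|e^{-a_i\cdot x'}$. Since $x^*$ has positive coordinates, the numbers $a_i\cdot x'$ take both signs when $x'\ne0$. So $T_0$ is strictly convex and tends to infinity. Its only critical point is its minimum $x'_0$.

Define $\nu=-\nu_0x^*+\nu'$, with $\nu'\perp x^*$, by $a_i\cdot\nu=-\epsilon_i\pi/2$. Translation by $\mathrm i\nu$ turns each term $\epsilon_iy_i$ of (2) into $\mathrm iy_i$. Thus
$$P_0(x'+\mathrm i\nu')=e^{T(x')},\qquad T=T_0+\mathrm i(\pi/2-\nu_0).$$
We have $e^{-\gamma\cdot x'}\le(Ce^{T_0})^{\gamma\cdot x^*}$ for every exponent in (2). With $\lambda=r+T$, it follows that
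$$H(e^r,x'+\mathrm i\nu')=e^{\lambda+W(\lambda,x')},\qquad W=\sum_{m>0}W_m(x')e^{m\lambda},\qquad \sum_m\|W_m\|_\infty e^{m\lambda_0}\le\tfrac12,\tag{9}$$
for some real $\lambda_0$. Here $m$ runs over a discrete semigroup, and the $W_m$ are analytic in $x'$.

For $\ell$ in a left half-plane, let $\lambda(\ell,x')=\ell+O(1)$ solve $\lambda+W(\lambda,x')=\ell$. Attach to the corner the holomorphic function
$$h(\ell)=\int\varphi_R(\lambda-T)\,\partial_\ell\lambda\;\varphi(x'+\mathrm i\nu')\,dx' .$$
We index the corners of both functions by $v$. In sums over $v$, the sign $\pm$ is $+$ for $F$ and $-$ for $\tilde F$.

**Lemma 2.5.** *We have $\sum_v\pm h_v=0$.*

*Proof.* Let $\zeta$ be a small point of the negative imaginary axis. We first show that, modulo functions holomorphic at $\zeta=0$, the transform $E[(F(X)-\zeta)^{-1}]$ is a sum of integrals
$$\int_{(-\infty,\ell_0)+\mathrm i\alpha}\frac{q(\ell)\,d\ell}{e^\ell-\zeta}.\tag{10}$$
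The complement of the boxes gives $(q,\alpha)=(p_+,0)$ and $(p_-(\cdot-\mathrm i\pi),\pi)$. We claim that each box gives $(h,\pi/2)$.

Let $\chi_i$ be a smooth function from the range of $y_i$ to $[0,1]$, equal to $1$ on the first half of this range and to $0$ at its right end. Deform each $y_i$ into $y_ie^{\mathrm i\epsilon_i\alpha\chi_i(y_i)}$, for $0\le\alpha\le\pi/2$. The terms $\epsilon_iy_i$ of (2) move in the first quadrant if $\epsilon_i=1$, and in the second if $\epsilon_i=-1$.

Let $y_\pm$ be the sum of the undeformed $y_i$ with $\epsilon_i=\pm1$, and let $y=y_++y_-$. For some $\eta>0$, the remaining terms of (2) have a sum of modulus $O(y^{1+\eta})$ and imaginary part $O(\alpha y^{1+\eta})$. For small $\delta$ there are two cases.

- If $y_-\le y_+/10$ or $y_+\le y_-/10$, then $|F|\ge cy$ and $\arg F\in[-\pi/4,5\pi/4]$.
- Otherwise $y_+<10d\delta$, so $\chi_i(y_i)=1$ whenever $\epsilon_i=1$. Then $\operatorname{Im}F\ge y_+\sin\alpha-O(\alpha y^{1+\eta})\ge c\alpha y$.

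So $F$ stays away from $\zeta$, and by Cauchy's theorem the deformation does not change the integral over the box. At $\alpha=\pi/2$ we have $|F|\ge cy$ everywhere. The part $y\ge\delta/2$ therefore gives a function holomorphic at $\zeta=0$.

The part $y<\delta/2$ lies in $\mathbb R^d+\mathrm i\nu$, and is described by $\operatorname{Im}\lambda=\pi/2$ and $\operatorname{Re}\lambda<\log(\delta/2)$. For each $x'$, change variables from $\lambda$ to $\ell$, and move the path onto the line $\operatorname{Im}\ell=\pi/2$. The short connecting path at the finite end gives another function holomorphic at $0$. Integrating in $x'$ proves the claim.

Now continue $\zeta$ once counterclockwise around $0$. Each integral (10) changes by $2\pi\mathrm i\,q(\log\zeta)/\zeta$, up to a common sign. Since $F(X)$ and $\tilde F(X)$ have the same transform,
$$\sum_v\pm h_v(\ell)=(\tilde p_+-p_+)(\ell)+(\tilde p_--p_-)(\ell-\mathrm i\pi).$$
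By Lemma 2.4, the function $\Phi(\ell)=e^{R^2\ell^2/2}\sum_v\pm h_v(\ell)$ is $O(e^{-c(\operatorname{Im}\ell)^2})$ on a vertical line.

To the left of this line, put $T'=T+\ell-\lambda$. Then
$$e^{R^2\ell^2/2}\varphi_R(\lambda-T)=Ce^{R^2\ell T'-R^2T'^2/2}.$$
The real part of $T'$ is bounded below and its imaginary part is bounded, so $\Phi=O(e^{C|\ell|})$. Carlson's theorem [17, §5.8] states that a function of exponential type in a closed half-plane, which decays exponentially on the boundary, vanishes. Hence $\Phi=0$. ∎

Uniqueness arguments of this kind in a logarithmic chart are familiar from the work of Ilyashenko [9].

For a series in $t$ whose coefficients are exponential polynomials, $\mathbb E$ will denote the termwise Gaussian expectation, and $[t^\mu]$ the coefficient of $t^\mu$.

**Lemma 2.6.** *There are a set $I$ of corners, containing a corner of $F$, and real numbers $\beta_v$ such that, for all integers $n\ge0$,*
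$$\sum_{v\in I}\pm e^{-\beta_v^2/2R^2}\,t^{\beta_v}\;\mathbb E\,H_v\big(e^{-\beta_v/R^2}t,\cdot\big)^n=0 .$$

*Proof.* Fix a corner, put $\xi_0=R^2T(x_0')$, and write $W^j=\sum_mW_{j,m}e^{m\lambda}$. Then $W_{j,m}=0$ unless $j\le Cm$, and $\sum_{j,m}\|W_{j,m}\|_\infty e^{m\lambda_0}\le2$. For very negative real $\ell$, Lagrange's inversion formula gives $h=\sum_mh_m$, where
$$h_m(\ell)=\sum_j\frac{(-\partial_\ell)^j}{j!}\int W_{j,m}(x')\,e^{m\ell}\,\varphi_R(\ell-T)\,\varphi(x'+\mathrm i\nu')\,dx' .$$
Each $h_m$ is entire. Cauchy's inequality on a circle of radius $1/|\ell|$ bounds the term $(j,m)$ by
$$C|\ell|^j\,\|W_{j,m}\|_\infty\,e^{m(\ell+1)}\,e^{-R^2\ell^2/2+\ell\operatorname{Re}\xi_0}.$$
Hence for every $M$ there is $\eta>0$ such that
$$e^{R^2\ell^2/2}\sum_{m>M}h_m(\ell)=O\big(e^{(M+\operatorname{Re}\xi_0+\eta)\ell}\big),\qquad \ell\to-\infty.\tag{11}$$

Push the integrals forward by $s=R^2(T_0-\min T_0)$. This gives
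$$e^{R^2\ell^2/2}h_m(\ell)=e^{(m+\xi_0)\ell}\langle u_m,e^{\ell s}\rangle,$$
where $u_m$ is a finite sum of derivatives of finite complex measures on $[0,\infty)$. The distribution $u_m$ is an analytic function on $(0,\infty)$, because $s$ is a proper analytic submersion away from $x_0'$.

Group the terms $\pm h_{v,m}$ of all corners according to the complex number $m+\xi_{0,v}$. We claim that every group sums to zero. If not, consider the nonzero groups of smallest real part. By Lemma 2.5 and (11),
$$\sum_je^{\mathrm i\kappa_j\ell}\langle U_j,e^{\ell s}\rangle=O(e^{\eta\ell}),$$
where the $\kappa_j$ are distinct reals and the $U_j$ are nonzero distributions of the above kind. Multiply by $e^{-\zeta\ell}$ and integrate over $\ell<0$. We find that
$$\sum_j\big\langle U_j,(s+\mathrm i\kappa_j-\zeta)^{-1}\big\rangle$$
extends holomorphically to $\operatorname{Re}\zeta<\eta$. Its jump across the line $\operatorname{Im}\zeta=\kappa_j$ is $2\pi\mathrm i\,U_j$. So $U_j$ vanishes on $(-\infty,\eta)$, and then everywhere by analyticity. This proves the claim.

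Integration by parts and (9) give
$$\int_{\mathbb R}e^{n\ell}h_m(\ell)\,d\ell=e^{(n+m)^2/2R^2}\int e^{(n+m)T}\sum_j\frac{n^j}{j!}W_{j,m}\;\varphi(x'+\mathrm i\nu')\,dx'=e^{(n+m)^2/2R^2}\,[t^{n+m}]\,\mathbb EH^n .$$
In the last step, the imaginary translation does not change the Gaussian integral of an exponential polynomial.

Let $I$ consist of the corners that have the same $\operatorname{Im}\xi_0$ as a chosen corner of $F$, and put $\beta_v=\operatorname{Re}\xi_{0,v}$. The claim now yields, for every real $\mu$,
$$\sum_{v\in I}\pm e^{(\mu-\beta_v)^2/2R^2}\,[t^{\mu-\beta_v}]\,\mathbb EH_v^n=0 .$$
Write $(\mu-\beta_v)^2=\mu^2-2\beta_v(\mu-\beta_v)-\beta_v^2$ and divide by $e^{\mu^2/2R^2}$. The result is the coefficient of $t^\mu$ in the stated identity. ∎

### The termwise moments determine the series

Let $\mathcal H_{j,p}$ be the set of formal sums $\sum_{\mu\in\mathbb R^j}P_\mu(x)t^\mu$ whose support is well ordered for the lexicographic order, and whose coefficients are exponential polynomials on $\mathbb R^p$. By Neumann [13], it is a ring and $\mathcal H_{j,0}$ is a field. Moreover, if $U$ has positive support and $c$ is any such series, then each monomial occurs in $cU^i$ for only finitely many $i$. The group $O(p)$ acts on the coefficients and preserves $\mathbb E$.

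**Lemma 2.7.** *Let $H_1,\dots,H_N\in\mathcal H_{j,p}$ and $c_1,\dots,c_N\in\mathcal H_{j,0}$. Suppose that $\sum_vc_v\,\mathbb EH_v^n=0$ for all $n\ge0$. Then, for each orbit of $O(p)$, the $c_v$ with $H_v$ in that orbit sum to zero.*

*Proof.* We use induction on $p$, for all $j$ at once, and then on $N$. After merging terms, suppose that $N\ge1$, that the $H_v$ lie in distinct orbits and that no $c_v$ is zero. We seek a contradiction. For $p=0$ it comes from Vandermonde's determinant, and for $N=1$ from the case $n=0$.

The hypothesis is preserved by a common affine substitution with coefficients in $\mathcal H_{j,0}$. Subtract $\mathbb EH_1$ from all the $H_v$, and divide by the lowest monomial that occurs. All supports are now nonnegative. The coefficients $Q_v=[t^0]H_v$ are not all zero, and $\mathbb EQ_1=0$. For each $\mu$,
$$[t^\mu]\,c_vH_v^n=\sum_i\binom niQ_v^{\,n-i}\,[t^\mu]\,c_v(H_v-Q_v)^i,\tag{12}$$
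where $i$ is bounded independently of $n$.

Suppose first that all the $Q_v$ are constant. They are not all equal, and by adding a real number we can make them all nonzero. The expectation of (12) is then $Q_v^n$ times a polynomial in $n$. So the relation splits according to the value of $Q_v$, and the induction on $N$ applies.

Otherwise, let $\varrho>0$ be the largest norm of an exponent that occurs in some $Q_v$. Consider the pairs $(v,\gamma)$ for which $Q_v$ contains a term $qe^{\gamma\cdot x}$ with $q\ne0$ and $|\gamma|=\varrho$. For each pair, choose orthonormal coordinates with $\gamma\cdot x=\varrho x_1$. Treat $z=e^{-x_1}$ as a new formal variable, placed last in the lexicographic order. The other exponents of $Q_v$ have first coordinate below $\varrho$, so
$$H_v=qe^{\varrho x_1}(1+U),$$
where $U\in\mathcal H_{j+1,p-1}$ has positive support. Let $\mathbb E'$ average over $x_2,\dots,x_p$. Then
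$$\pi_{\mu,\kappa}(n)=[t^\mu z^\kappa]\,c_v\,\mathbb E'(1+U)^n$$
is a polynomial in $n$. For fixed $\mu$, the $\kappa$ that occur form a discrete set bounded below.

Fix $\mu$, and expand $Q_v^{n-i}$ in (12) by the multinomial formula. The absolute values of the coefficients sum to $e^{O(n)}$. A term that uses each exponent $\gamma$ exactly $n_\gamma$ times has Gaussian expectation $\exp\big(\frac12|\sum n_\gamma\gamma|^2+O(n)\big)$, and
$$\Big|\sum n_\gamma\gamma\Big|^2=(n-i)\sum n_\gamma|\gamma|^2-\sum_{\{\gamma,\gamma'\}}n_\gamma n_{\gamma'}|\gamma-\gamma'|^2 .$$
Let $B$ be given. For large $B'$, the terms in which no exponent of norm $\varrho$ is used at least $n-B'$ times therefore contribute $O(e^{n^2\varrho^2/2-Bn})$. In the other terms, the factor $e^{n\varrho x_1}z^\kappa$ has expectation $e^{(n\varrho-\kappa)^2/2}$. We obtain the asymptotic expansion, valid to every exponential order as $n\to\infty$,
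$$e^{-n^2\varrho^2/2}\,[t^\mu]\sum_vc_v\,\mathbb EH_v^n\ \sim\ \sum_{(v,\gamma)}\sum_\kappa\big(qe^{-\varrho\kappa}\big)^n\,e^{\kappa^2/2}\,\pi_{\mu,\kappa}(n).$$

The left side is zero. So the total polynomial attached to each base $qe^{-\varrho\kappa}$ vanishes identically. Keep the pairs for which $q$ has one given sign that occurs, and write $|q|=e^{-\varrho\beta}$. For all $\mu$, all real $\xi$ and all $n\ge0$,
$$\sum_{(v,\gamma)}e^{(\xi-\beta)^2/2}\,\pi_{\mu,\xi-\beta}(n)=0 .$$
As at the end of Lemma 2.6, this means that
$$\sum_{(v,\gamma)}c_v\,e^{-\beta^2/2}z^\beta\;\mathbb E'\big(1+U(t,e^{-\beta}z)\big)^n=0 .$$

By the induction on $p$, the weights $c_ve^{-\beta^2/2}z^\beta$ sum to zero on each orbit of $O(p-1)$. Since $c_v$ does not involve $z$, they also sum to zero over the pairs of an orbit that have a given $\beta$. Such pairs have the same $q$ and equivalent series $U$. Their $H_v$ thus lie in one orbit of $O(p)$, so they share the same $v$. A positive multiple of $c_v$ is then zero, which is a contradiction. ∎

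### End of the proof

Restore the variables on which $F$ or $\tilde F$ does not depend. After a choice of orthonormal coordinates on each $x^{*\perp}$, all the $H_v$ belong to $\mathcal H_{1,d-1}$, where $d$ is the original dimension.

Apply Lemma 2.7 to the identity of Lemma 2.6. The weight of a corner of $F$ can be cancelled only by corners of $\tilde F$ that lie in the same orbit and have the same $\beta_v$. So there are corners $x^*$ of $F$ and $\tilde x^*$ of $\tilde F$ whose series agree up to an isometry from $\tilde x^{*\perp}$ to $x^{*\perp}$. Since $|\tilde x^*|=|x^*|$, this isometry extends to an orthogonal map $Q$ with $Q\tilde x^*=x^*$. Both series converge on a common open set, where $\tilde F=F\circ Q$. By analyticity, the equality holds on $\mathbb R^d$. ■

It remains to check the hypotheses for perceptrons. For one hidden layer, group the units whose weight vectors are parallel into functions $\psi_j(w_j\cdot x)$, and move the constant groups into the output bias. Then $G$ is a sum and no two $w_j$ are parallel, so H-1 and H-2 hold. Constant networks are exactly those whose law is a point mass. **Theorem 2.1 therefore covers all MLPs with one hidden layer, with no condition on the weights, the width or the dimension.**

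For a deeper MLP, take $\psi_j=\tanh(\cdot+b_j)$. Then H-1 asks that the nonzero vectors $w_j$ satisfy $w_i\ne\pm w_j$ for $i\ne j$. Hypothesis H-2 asks that no $\partial_jG_\theta$ vanish on $\{-1,1\}^{k_1}$, which is true when all weights after the first layer are positive. These conditions exclude finitely many proper analytic subsets. They thus hold on an open set of full measure, for every architecture and every $d\ge1$.

## 3. Identification of the architecture of the MLP

We add the usual condition that the network has no redundant unit.

**H-3:** the vectors $w_j$ and all weights after the first layer are nonzero, and no two units of one layer have equal or opposite vectors of incoming weights and bias.

Two tanh networks that satisfy H-3 and compute the same function have the same architecture. They also have the same parameters, up to permutations and sign changes of the units ([16] for one hidden layer, [19] in general). We call a network *admissible* if it satisfies H-3 and, when it has several hidden layers, the forms of H-1 and H-2 just given.

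The law of $Y$ depends on the $w_j$ only through their Gram matrix. Let $\vartheta$ consist of this matrix, the other weights, the biases and $\sigma$, and let $\Psi_\vartheta$ be the distribution function of $Y$. Let $\Theta_A$ be the set of values of $\vartheta$ for admissible networks of architecture $A$, in all input dimensions. It is a locally closed subset of a Euclidean space that depends only on $A$.

We can therefore fix a sequence of compact sets $K_1,K_2,\dots$, each contained in one $\Theta_A$, which covers every $\Theta_A$. Let $\Psi_n$ be the empirical distribution function of $Y_1,\dots,Y_n$. Following a standard scheme (see Dembo and Peres [4]), put
$$\hat\jmath=\min\Big\{j:\ \min_{\vartheta\in K_j}\|\Psi_n-\Psi_\vartheta\|_\infty\le\sqrt{(\log n)/n}\Big\},$$
with $\hat\jmath=1$ if there is no such $j$. Let $\hat A$ be the architecture of $K_{\hat\jmath}$, and let $\hat\vartheta$ be a minimizer in $K_{\hat\jmath}$. Neither estimator uses the inputs or their dimension.

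**Theorem 3.1.** *Suppose that the true network is admissible, with architecture $A^0$ and parameter $\vartheta^0$.*

1. *There is $n_0$, depending on $\vartheta^0$ but not on $d$, such that $P(\hat A\ne A^0)\le2/n^2$ for $n\ge n_0$. Almost surely, $\hat A=A^0$ for large $n$, and $\hat\vartheta\to\vartheta^0$ up to permutations and sign changes.*
2. *Suppose that $\vartheta^0$ is known to lie in $K=K_1\cup\dots\cup K_M$. Then a minimizer of $\|\Psi_n-\Psi_\vartheta\|_\infty$ over $K$ has the wrong architecture with probability at most $2e^{-cn}$, where $c>0$ depends only on $K$.*
3. *For Lebesgue-almost every $\vartheta^0$ with positive definite Gram matrix, $\hat\vartheta-\vartheta^0=O_P(n^{-1/2})$, up to the same symmetries and uniformly in $d$.*

**Proof.** Suppose that $\Psi_\vartheta=\Psi_{\tilde\vartheta}$, and realize both networks in a common dimension. If $\sigma>\tilde\sigma$, dividing the characteristic functions shows that the law of $\tilde F(X)$ has a nondegenerate Gaussian factor. This is impossible, since $\tilde F$ is bounded. So $\sigma=\tilde\sigma$, and $F(X)$ and $\tilde F(X)$ have the same law. By Theorem 2.1 and H-3, the architectures coincide, and $\tilde\vartheta$ lies in the finite orbit of $\vartheta$ under permutations and sign changes.

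The map $\vartheta\mapsto\Psi_\vartheta$ is continuous for the uniform norm. We also use the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [11]:
$$P\big(\|\Psi_n-\Psi_{\vartheta^0}\|_\infty\ge u\big)\le2e^{-2nu^2}.$$

For assertion 1, let $j_0$ be the first index for which $K_{j_0}$ meets the orbit of $\vartheta^0$. The laws in the earlier sets are at distance at least $\Delta>0$ from $\Psi_{\vartheta^0}$. Once $2\sqrt{(\log n)/n}<\Delta$, we have $\hat\jmath=j_0$ with probability at least $1-2/n^2$. On this event,
$$\|\Psi_{\hat\vartheta}-\Psi_{\vartheta^0}\|_\infty\le2\|\Psi_n-\Psi_{\vartheta^0}\|_\infty.\tag{13}$$
The Borel–Cantelli lemma and the compactness of $K_{j_0}$ give the almost sure statements.

For assertion 2, laws in $K$ with different architectures are at distance at least $\Delta>0$, by compactness. An error requires $\|\Psi_n-\Psi_{\vartheta^0}\|_\infty\ge\Delta/2$, so we can take $c=\Delta^2/2$.

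For assertion 3, each $\Psi_\vartheta(y)$ is analytic in $\vartheta$ on the connected open set where the Gram matrix is positive definite and $\sigma>0$. The admissible parameters are open and dense in this set. Take an admissible point at which the differentials $d\Psi_\vartheta(y)$, $y\in\mathbb R$, have maximal rank. If this rank were not full, the constant rank theorem would give a curve of admissible parameters with the same law, contrary to the first paragraph. So the rank is full outside the zero set of a nonzero analytic function. At a point $\vartheta^0$ of full rank, we have $|\vartheta-\vartheta^0|\le C\|\Psi_\vartheta-\Psi_{\vartheta^0}\|_\infty$ locally, and (13) concludes. ■

Assertion 2 does not need exactly Gaussian inputs. Its proof gives the bound $2e^{-cn/4}$ whenever the distribution function of $Y$ is within $\Delta/4$ of $\Psi_{\vartheta^0}$. By the central limit theorem, this covers independent standardized input coordinates with bounded third absolute moments, provided that the entries of the $w_j$ are small enough.

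Two limitations remain. The constants $n_0$ and $c$ come from compactness, and we have no estimate of their dependence on the widths. For several hidden layers, Theorem 2.1 requires both networks to be regular, and we do not know whether H-1 and H-2 can be dropped. For one hidden layer, the sigmoidal model of [14], every nonconstant network has an admissible minimal representation. Its number of hidden units can therefore always be estimated from the outputs alone.
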